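# On Testability and Non-Identification in Missing Data Models: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Assumptions about a missingness mechanism involve variables that are only partly observed, so it is not evident that data can refute them. Nabi and Bhattacharya (2023) showed that the assumptions of sequential missing-at-random and missing-not-at-random models appear in the observed data law as Verma constraints. They also showed that a criss-cross structure prevents identification of the target law. We give short, self-contained proofs of these results. The two testability theorems follow together from the chain rule and one weighting identity, with no graphical argument. The criss-cross theorem needs no calculation as stated, and only a difference of squares if the laws must be strictly positive.

## 1 Introduction

An analysis of incomplete data rests on assumptions about why values are missing. Data may be missing at random (MAR), when only recorded values influence missingness, or missing not at random (MNAR), when unrecorded values do too. Directed acyclic graphs are a convenient language for such assumptions (Mohan et al., 2013), and some of the independences they encode can be checked directly on the recorded data (Mohan and Pearl, 2014).

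Nabi and Bhattacharya (2023) enlarged the class of checkable assumptions. Their central result, stated as Theorems 1 and 2, is that the restrictions of two sequential models become independences in identified intervention distributions. These are called Verma constraints. Their proof passes to a conditional graph, applies its global Markov property, and invokes the identification theorem for the permutation model of Robins (1997).

Their Theorem 3 says that a criss-cross structure rules out identification of the target law. It is proved by comparing two numerical laws on sixteen cells. Guo et al. (2023) gave a Gaussian counterexample, and Karvanen (2026) tabulated binary ones for all edge orientations. The shortest proof we know is in Saki and Faghihi (2026, Lemma 8), and checks a smaller pair of numerical tables.

We make two simplifications.

1. **The intervention in Theorems 1 and 2 is a marginalization.** Each Verma constraint is therefore the original independence, about the same distribution. The graphical step disappears, one argument covers both models, and the converse implications come with it.
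2. **A criss-cross restricts nothing when its two variables are equal.** This proves Theorem 3 at once. Replacing equality by a noisy copy gives strictly positive examples.

For identification we use a backward recursion, which we prove in full. It is not new: see Robins (1997), Sadinle and Reiter (2018), Nabi et al. (2022), and Saki and Faghihi (2026, Section 3). That an intervention leaves earlier variables undisturbed is also standard (Pearl, 2009). For completeness we include Theorem 4, on block-parallel models, where we only condense the known argument. Theorems are numbered as in Nabi and Bhattacharya (2023), and the proofs are collected in the Appendix.

## 2 Notation and Preliminaries

Let $X=(X_1,\dots,X_K)$, where each variable has an arbitrary state space with at least two values. The indicator $R_k$ is $1$ if $X_k$ is recorded and $0$ otherwise. The proxy $X_k^*$ equals $X_k$ if $R_k=1$ and "?" if $R_k=0$, so $X_k^*$ determines $R_k$. The subscripts $\prec k$, $\preceq k$, $\succ k$ and $-k$ select the coordinates before $k$, up to $k$, after $k$, and other than $k$.

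We call $p(X)$ the *target law*, $p(X,R)$ the *full law*, and $p(R,X^*)$ the *observed data law*. A quantity is *identified* in a model if any two full laws in the model with the same observed data law agree on it. A missing data DAG (m-DAG) is a directed acyclic graph on $X,R,X^*$ in which $X_k^*$ has parents $X_k,R_k$, and no indicator or proxy points into $X$. Its model consists of the laws that factorize according to it.

Every full law obeys the chain rule

$$p(X,R)=p(X)\prod_{j=1}^K p(R_j\mid X,R_{\prec j}).\tag{1}$$

Here $p(X)$ may be any probability measure; no density is needed. The *permutation model* requires the $k$-th factor in the product, the propensity score of $R_k$, to depend on $(X,R_{\prec k})$ only through $H_k=(X^*_{\prec k},X_{\succ k})$:

$$p(R_k=1\mid X,R_{\prec k})=\pi_k(H_k)>0\quad\text{almost surely, for all }k.\tag{2}$$

We include positivity in the definition of this model and its submodels. It is implicit in Nabi and Bhattacharya (2023), who divide by these scores.

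The intervention $\mathrm{do}(R_{\succ k}=1)$ deletes the propensity scores of $R_{\succ k}$ and sets those indicators to one:

$$p\big(X,R_{\preceq k}\mid \mathrm{do}(R_{\succ k}=1)\big)=p(X)\prod_{j=1}^k p(R_j\mid X,R_{\prec j}).\tag{3}$$

The proxies follow their usual rule, so $X^*_{\succ k}=X_{\succ k}$ after the intervention. Thus (3) specifies the entire intervention distribution $p(X,R\setminus R_{\succ k},X^*\mid\mathrm{do}(R_{\succ k}=1))$.

## 3 Interventions as Marginalizations

Consider first the permutation model with $K=2$, whose full law is

$$p(X_1,X_2)\,p(R_1\mid X_2)\,p(R_2\mid X_1^*).$$

Suppose we wish to test $R_1\perp\!\!\!\perp X_2$. Deleting the last factor has the same effect as summing over $R_2$. So the law of $(X_1^*,X_2)$ under $\mathrm{do}(R_2=1)$ is just its law in the original population. We can recover that law, because among units with a given value of $X_1^*$, those with $R_2=1$ are a random sample. For discrete variables, $R_1\perp\!\!\!\perp X_2$ therefore says that for every $b$,

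$$\sum_{a\neq ?}p(X_1^*=a\mid R_1=1)\,p(X_2^*=b\mid X_1^*=a,R_2=1)=p(X_2^*=b\mid R_1=0,R_2=1).$$

This is the Verma constraint. The general case repeats the same step once for each variable.

**Lemma 1.** *In the permutation model, for every $k$:*

*(a) the law of $(X,R_{\preceq k})$ under $\mathrm{do}(R_{\succ k}=1)$ is its marginal law under $p$;*

*(b) the intervention distribution (3) is identified.*

## 4 Testable Implications

### 4.1 Sequential MAR models

The *sequential MAR* model is defined by

$$R_k\perp\!\!\!\perp X\mid R_{\prec k},X^*_{\prec k}\quad\text{for all }k.$$

It is the submodel of (2) in which each $\pi_k$ depends only on $X^*_{\prec k}$.

**Theorem 1.** *In the permutation model, and hence in the sequential MAR model, the distribution $p(X,R\setminus R_{\succ k},X^*\mid\mathrm{do}(R_{\succ k}=1))$ is identified. The independence $R_k\perp\!\!\!\perp X_{\succ k}\mid R_{\prec k},X^*_{\prec k}$ holds if and only if the Verma constraint*

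$$R_k\perp\!\!\!\perp X_{\succ k}\mid R_{\prec k},X^*_{\prec k},\mathrm{do}(R_{\succ k}=1)$$

*holds. For each $k<K$, some observed data laws violate this constraint.*

For $k=K$ the independence is empty.

### 4.2 Sequential MNAR models

The *sequential MNAR* model is defined by

$$R_k\perp\!\!\!\perp X_{\preceq k},X^*_{\prec k}\mid R_{\prec k},X_{\succ k}\quad\text{for all }k.$$

It is the submodel of (2) in which each $\pi_k$ depends only on $(R_{\prec k},X_{\succ k})$.

**Theorem 2.** *In the permutation model, and hence in the sequential MNAR model, the distribution $p(X,R\setminus R_{\succ k},X^*\mid\mathrm{do}(R_{\succ k}=1))$ is identified. The independence $R_k\perp\!\!\!\perp X^*_{\prec k}\mid R_{\prec k},X_{\succ k}$ holds if and only if the Verma constraint*

$$R_k\perp\!\!\!\perp X^*_{\prec k}\mid R_{\prec k},X_{\succ k},\mathrm{do}(R_{\succ k}=1)$$

*holds. For each $k>1$, some observed data laws violate this constraint.*

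Identification depends on $R_2$ responding to the proxy $X_1^*$ rather than to $X_1$ itself. A *criss-cross* structure consists, up to relabeling, of the edges

$$X_1\to X_2,\qquad X_2\to R_1,\qquad X_1\to R_2,\qquad R_1\to R_2.$$

On two variables, its model is the set of laws

$$p(X_1,X_2)\,p(R_1\mid X_2)\,p(R_2\mid R_1,X_1).\tag{4}$$

**Theorem 3.** *If an m-DAG contains a criss-cross structure, its target law is not identified. This remains true when the model is restricted to strictly positive full laws.*

For non-discrete variables, strict positivity means having a positive density with respect to a fixed product measure.

**Remark 1.** Our strictly positive examples agree on $R_1=1$ and make compensating changes on $R_1=0$, as do those of Saki and Faghihi (2026, Lemma 8). Those authors also use a sign flip and a difference of squares, for a different graph with hidden variables (their Lemma 7). Using that device here removes the need for tables. The passage to larger graphs and state spaces is routine, and appears in their work and, for graphs, in Karvanen (2026).

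### 4.3 Block-parallel MNAR models

The *block-parallel* model requires $p(r\mid x)=\prod_i p(r_i\mid x_{-i})$. It lies inside the *no self-censoring* model, in which $p(R_k\mid R_{-k},X=x)$ does not vary with $x_k$, for any $k$. In this subsection we assume $p(r\mid x)>0$, so that odds ratios are defined.

Fix $j\ne k$, and let $\theta$ be the odds ratio between $R_k$ and $R_j$ given $X$ and $R_{-kj}=1$. Define

$$o_k=\frac{p(R_k=0\mid X_{-k},R_{-k}=1)}{p(R_k=1\mid X_{-k},R_{-k}=1)},$$

which involves only recorded values, and define $o_j$ likewise.

**Theorem 4.** *Under no self-censoring, $\theta$ depends only on $X_{-kj}$ and is identified by*

$$\theta=\frac{p(R_k=R_j=0\mid X_{-kj},R_{-kj}=1)}{\mathbb E[R_kR_j\,o_ko_j\mid X_{-kj},R_{-kj}=1]}.\tag{5}$$

*The block-parallel model implies $\theta=1$, which some observed data laws violate.*

Nabi and Bhattacharya (2023) denote this function by $\mathrm{OR}(R_k,R_j\mid X_{-kj},R_{-kj}=1)$. Formula (5) is a conditional form of the estimating equation they take from Malinsky et al. (2021).

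## 5 Conclusions

The Verma constraints of both sequential models are ordinary independences in marginals of the full law, and those marginals can be recovered one coordinate at a time. Within the permutation model, each constraint is equivalent to the assumption it tests. The criss-cross model fails to be identified because each of its variables can stand in for the other. These statements concern population laws; we have not studied the finite-sample behavior of the associated tests.

## Appendix: Proofs

### Lemma 1

(a) The right side of (3) is the chain rule for $p(X,R_{\preceq k})$.

(b) Put $Z_k=(X^*_{\preceq k},X_{\succ k})$, so that $Z_K=X^*$ and $Z_0=X$. The vector $Z_{k-1}$ is a function of $(X,R_{\prec k})$, and it equals $Z_k$ when $R_k=1$. Hence (2) gives, for every measurable $f\ge0$,

$$\mathbb E f(Z_{k-1})=\mathbb E\left[\frac{R_k\,f(Z_{k-1})}{\pi_k(H_k)}\right]=\mathbb E\left[\frac{R_k\,f(Z_k)}{\pi_k(H_k)}\right].\tag{6}$$

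Both $R_k$ and $H_k$ are functions of $Z_k$. So the law of $Z_k$ determines $\pi_k=p(R_k=1\mid H_k)$, and then by (6) the law of $Z_{k-1}$. Descending from the observed $Z_K$, we obtain every $\pi_k$ and finally $p(X)$. These are all the factors of (3), and their product does not depend on the versions chosen for the conditional probabilities. ∎

### Theorems 1 and 2

Identification is Lemma 1(b). Both independences concern only functions of $(X,R_{\preceq k})$. By Lemma 1(a), each holds after the intervention exactly when it holds before.

To violate the constraints, let the $X_i$, and the $R_i$ with $i\neq k$, be independent fair bits. Given these, let $R_k=1$ with probability $(1+X_{k+1})/3$ for Theorem 1, or $(1+R_{k-1}X_{k-1})/3$ for Theorem 2. Each law satisfies (2) and fails the relevant independence. By the equivalence just proved, its observed data law violates the constraint. ∎

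### Theorem 3

We begin with two variables taking values $\pm1$.

*Non-identification.* Let $X_1=X_2=Y$. Then (4) reads $p(Y)\,p(R_1\mid Y)\,p(R_2\mid R_1,Y)$, so every law of $(Y,R_1,R_2)$ is allowed. Take three independent fair coins for one law. For a second law, redraw $Y$ from a biased coin on the event $R_1=R_2=0$. The target law changes. The observed data law does not, since $Y$ is never seen on that event.

*Strictly positive laws.* For $0<|t|<1/2$, generate the variables in the following order.

1. $R_1$ is a fair coin.
2. $X_2$ is a fair sign if $R_1=1$. If $R_1=0$, it equals $x$ with probability $(1+tx)/2$.
3. $X_1$ equals $X_2$ with probability $3/4$, and $-X_2$ otherwise.
4. $R_2$ is a fair coin if $R_1=1$. If $R_1=0$, it equals $1$ with probability $1/2-tX_1$.

This law is strictly positive. It has the form (4), because $X_1\perp\!\!\!\perp R_1\mid X_2$ and step 4 uses only $(R_1,X_1)$.

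On $R_1=1$ nothing depends on $t$. On $R_1=0$, since $\mathbb E[X_1\mid X_2,R_1]=X_2/2$,

$$p(X_2=x,R_2=1\mid R_1=0)=\frac{1+tx}{2}\cdot\frac{1-tx}{2}=\frac{1-t^2}{4}.$$

The only other observed outcome is $R_1=R_2=0$, which takes the remaining mass. So $t$ and $-t$ give the same observed data law. Their target laws differ, because $\mathbb E X_2=t/2$.

*General m-DAGs.* For larger state spaces, split that of each of $X_1,X_2$ into two parts labeled $\pm1$. Generate the signs and indicators as above. Then draw each value independently from a fixed positive law on the part named by its sign. Give all other variables and indicators fixed positive laws, independently of everything else.

The resulting laws factorize according to any m-DAG containing the criss-cross, since a factor may ignore some of its parents. Their observed data laws arise from the common binary one by the same randomization, and so agree. Their target laws still differ in the sign of $X_2$. Strict positivity is preserved. ∎

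### Theorem 4

Write $g_{ab}=p(R_k=a,R_j=b\mid X,R_{-kj}=1)$, so that

$$\theta=\frac{g_{00}/g_{10}}{g_{01}/g_{11}}.$$

The numerator and denominator are odds of $R_k$ given $(X,R_{-k})$. By no self-censoring, neither depends on $X_k$, and the denominator equals $o_k$. Thus $\theta$ is free of $X_k$. By symmetry it is free of $X_j$, and $g_{10}/g_{11}=o_j$.

It follows that $g_{00}=\theta\,o_ko_j\,g_{11}$. Taking expectations given $X_{-kj}$ and $R_{-kj}=1$ yields (5).

In the block-parallel model the indicators are independent given $X$, so $\theta=1$. For a violation, take $R$ independent of $X$, with a positive law whose odds ratio $\theta$ is not one. This law has no self-censoring, so the right side of (5) differs from one. ∎
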